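\documentclass[leqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Global controllability of a quasilinear SPDE with uniformly analytic
flux and dynamical boundary conditions}
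\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion equation in dimension $n\geq2$, with principal part
$\dv\ba(x,\nabla y)$, additive noise and dynamical boundary conditions. The
flux $\ba$ is Lipschitz and strongly monotone in the gradient. For large
gradients it is analytic in both variables, with scale-invariant bounds. It
need not be isotropic, homogeneous, variational or asymptotically linear. We
prove that an unconstrained adapted control on any open part of the boundary
steers any initial state arbitrarily close to any target, in any time. For the
deterministic Dirichlet problem with a localized interior control and a flux
which is also smooth, we obtain global exact controllability to smooth
trajectories in any time. An example shows that analyticity without uniform
bounds is not sufficient.\newline
\textbf{Keywords:} approximate controllability, boundary control, quasilinear
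parabolic equation, stochastic evolution equation, return method\newline
\textit{MSC 2020}: 93B05, 35K59, 60H15, 93E20
\end{abstract}

\section{Introduction}

Let $\cO\subset\R^{n}$, $n\geq2$, be a smooth, bounded, connected open set with
boundary $\Gamma$ and exterior normal $\nu$. Given $T>0$ and a nonempty,
relatively open set $\Gamma_{0}\subseteq\Gamma$, we study the system
\begin{equation}
\left\{
\begin{array}{ll}
dy=\dv\ba(x,\nabla y)\,dt+b\,dW^{1} & \text{in }(0,T)\times\cO;\medskip\\
dy=\left[-\ba(\xi,\nabla y)\cdot\nu-\gamma(\xi,y)
+\mathbf{1}_{\Gamma_{0}}u\right]dt+\tilde{b}\,dW^{2} &
\text{on }(0,T)\times\Gamma;\medskip\\
y(0)=y_{0} & \text{in }\bar{\cO}.
\end{array}
\right.  \label{state0}
\end{equation}
Here $W^{1}$ and $W^{2}$ are independent cylindrical Wiener processes, $u$ is
an adapted real-valued control, and the Leray--Lions flux $\ba(x,\zeta)$ is
Lipschitz and strongly monotone in $\zeta$.

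The optimal control of such systems was investigated by Bonaccorsi and
Z\u{a}linescu \cite{BZ}, who established a maximum principle. That result
describes optimal controls, but it does not say how much can be achieved from
the boundary. For instance, does the infimum of
\begin{equation}
J_{\varepsilon}(u):=\mathbb{E}\Big[\Psi(y(T))+\varepsilon\int_{0}^{T}
\Vert u(t)\Vert_{L^{2}(\Gamma_{0})}^{2}\,dt\Big]  \label{cost}
\end{equation}
tend to $\inf\Psi$ as $\varepsilon\to0$? This is a question of global
approximate controllability.

For semilinear heat equations with a Lipschitz nonlinearity, global approximate
controllability is due to Fabre, Puel and Zuazua \cite{FPZ}. When the
nonlinearity is in the principal part, most results are local: see Liu and
Zhang \cite{LZ}, Kumar, Liu and Zhang \cite{KLZ} and, for gradient-dependent
diffusion, Fern\'{a}ndez-Cara, L\'{\i}maco, Thamsten and Menezes \cite{FLTM},
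who leave the global problem open. The global results known to us rely on a
special structure. D\'{\i}az and Ramos \cite{DR} treat
$y_{t}-\Delta\phi(y)$ with $\phi$ essentially linear at infinity, while
C\^{\i}ndea and Lacour \cite{CL} study approximate null controllability for a
class of isotropic fluxes $F(|\zeta|)\zeta$. For linear stochastic equations
with dynamical boundary conditions and additional controls in the noise, see
\cite{BEMR}.

The difficulty is that the coefficient $D_{\zeta}\ba(x,\nabla y)$ of the
linearized equation has no modulus of continuity which is uniform in the
control, and unique continuation fails for rough coefficients \cite{Fil}. The
obstruction is real: we give a real-analytic flux for which (\ref{state0}) is
not approximately controllable, even when $\Gamma_{0}=\Gamma$.

Our main result, Theorem \ref{T_main}, shows that a regularity assumption is
enough, with no further structure. If $\ba$ is analytic in $(x,\zeta)$ for
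large $|\zeta|$, with the scale-invariant bounds (A$_{3}$) below, then
(\ref{state0}) is approximately controllable in any time, from any initial
state and any $\Gamma_{0}$. The flux may depend on $x$, be anisotropic and
non-variational, and have no asymptotic form at infinity. The theorem answers
the question about (\ref{cost}), and it gives irreducibility when the noise is
nondegenerate on $\Gamma_{0}$ only. We do not estimate the size of the
controls, and we do not treat $n=1$ or fluxes of superlinear growth.

The proof is a version of Coron's return method \cite{Cor}. We construct a
local approximate solution which starts from zero, acquires a very large and
rapidly rotating gradient, and returns to zero. While it is present, every
bounded perturbation obeys a linear equation, much as in the dither technique
\cite{ZS}. This linear equation can be solved sideways, as in Holmgren's
theorem, and it deposits a prescribed function slightly beyond the region
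already controlled.

The model for our oscillating solution is $e^{-x_{1}/h}\cos(x_{2}/h)$, whose
analogues for the $p$-Laplacian were found by Wolff \cite{Wol}. For a general
flux we obtain it by a partial hodograph transformation. Since its amplitude is
of order $e^{c/h}$, the equation must be solved with exponential accuracy. We
achieve this by truncating at order $c/h$, in the spirit of Neishtadt
\cite{Nei}, and using analytic norms similar to those of Duchon and Robert
\cite{DuR}. The local step is iterated by a saturation argument of
Agrachev--Sarychev type \cite{AS,GHM}.

Section 2 contains the hypotheses and two energy estimates. In section 3 we
construct the oscillating solution, solve the variational equation around it
and prove the main theorem. Section 4 deals with the exact controllability of
the deterministic Dirichlet problem.

\section{Preliminaries}

As in \cite{BZ}, we use the Gelfand triple $V\subseteq H\subseteq V^{\ast}$,
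where
\[
H:=L^{2}(\cO)\times L^{2}(\Gamma),\qquad
V:=\{\by=(y,\bar{y})\mid y\in H^{1}(\cO),\ \bar{y}=y|_{\Gamma}\},
\]
and $\Vert\by\Vert_{V}^{2}:=\Vert\nabla y\Vert_{L^{2}(\cO)}^{2}
+\Vert\bar{y}\Vert_{L^{2}(\Gamma)}^{2}$. The following hypotheses are in force
throughout, with positive constants $\delta,c_{0},c_{1},R_{0}$:

\begin{description}
\item[(A$_{1}$)] $\ba:\cO\times\R^{n}\to\R^{n}$ is measurable and
$|\ba(x,\zeta)-\ba(x,\eta)|\leq c_{0}|\zeta-\eta|$;

\item[(A$_{2}$)] $(\ba(x,\zeta)-\ba(x,\eta))\cdot(\zeta-\eta)
\geq\delta|\zeta-\eta|^{2}$;

\item[(A$_{3}$)] for some open set $\cO'\supset\bar{\cO}$, the restriction of
$\ba$ to $\cO\times\{|\zeta|>R_{0}\}$ has a smooth extension to
$\cO'\times\{|\zeta|>R_{0}\}$ such that, for all multi-indices $\alpha,\beta$,
\[
|\partial_{x}^{\alpha}\partial_{\zeta}^{\beta}\ba(x,\zeta)|\leq
c_{1}^{1+|\alpha|+|\beta|}\,\alpha!\,\beta!\,|\zeta|^{1-|\beta|};
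\]

\item[(B)] $b$ and $\tilde{b}$ are Hilbert--Schmidt operators on $L^{2}(\cO)$
and $L^{2}(\Gamma)$;

\item[(C)] $\gamma:\Gamma\times\R\to\R$ is measurable,
$\gamma(\cdot,0)\in L^{2}(\Gamma)$, and the difference quotients of
$\gamma(\xi,\cdot)$ lie in $[\delta,c_{0}]$.
\end{description}

\noindent Conditions (A$_{1}$) and (A$_{3}$) imply
$|\ba(x,\zeta)|\leq C(1+|\zeta|)$.\medskip

\noindent\textit{Remark.} Condition (A$_{3}$) says that the functions
$R^{-1}\ba(x,R\zeta)$ are analytic near $|\zeta|=1$, uniformly for large $R$.
It imposes nothing for $|\zeta|\leq R_{0}$. It holds for every flux which is
positively homogeneous of degree one and analytic near
$\bar{\cO}\times(\R^{n}\setminus\{0\})$, hence for analytic Finsler metrics.
It also holds for
\[
\big(1+(1+G(x)\zeta\cdot\zeta)^{-1/4}\big)G(x)\zeta\quad\text{and}\quad
G(x)\zeta+\sin\big(\log(1+|\zeta|^{2})\big)\tilde{G}(x)\zeta,
\]
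where the matrices $G,\tilde{G}$ are analytic near $\bar{\cO}$, $G$ is
symmetric positive definite, and $\tilde{G}$ is small enough for (A$_{2}$) to
hold.\medskip

Define $A:V\to V^{\ast}$ by
\[
\langle A\by,\bz\rangle:=-\int_{\cO}\ba(x,\nabla y)\cdot\nabla z\,dx
-\int_{\Gamma}\gamma(\xi,\bar{y})\bar{z}\,d\xi .
\]
Then $A$ is $c_{0}$-Lipschitz and
$\langle A\by-A\bz,\by-\bz\rangle\leq-\delta\Vert\by-\bz\Vert_{V}^{2}$. Put
$B:=\operatorname{diag}(b,\tilde{b})$ and $W:=(W^{1},W^{2})$, and let
$\{\mathcal{F}_{t}\}$ be the augmented filtration of $W$. For $\by_{0}\in H$
and a progressively measurable $g\in L^{2}(\Omega\times[0,T];V^{\ast})$, the
equation
\begin{equation}
d\bY=(A\bY+g)\,dt+B\,dW,\qquad\bY(0)=\by_{0},  \label{state}
\end{equation}
has a unique variational solution. It belongs to
$L^{2}(\Omega\times[0,T];V)\cap L^{2}(\Omega;C([0,T];H))$; see \cite{PR,BZi}.

An \emph{admissible control} is a progressively measurable process $u$ in
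$L^{2}(\Omega\times[0,T];L^{2}(\Gamma_{0}))$. We write $\bY^{u}$ for the
solution with $g=(0,u)$. This forcing takes its values in
\[
E:=\{0\}\times L^{2}(\Gamma_{0})\subset H.
\]
For deterministic $g$, we denote by $\by^{g}$ the solution of the noiseless
problem $\by'=A\by+g$, $\by(0)=0$.

\begin{lemma}
\label{L_energy}
\emph{(i)} Let $\bY_{1},\bY_{2}$ solve the equation in (\ref{state}) on
$[t_{0},t_{0}+\tau]$ with the same noise, possibly zero, and with forcings
which differ by $g+k$. Then, pathwise,
\begin{equation}
\sup_{t}\Vert\bY_{1}-\bY_{2}\Vert_{H}\leq
\Vert(\bY_{1}-\bY_{2})(t_{0})\Vert_{H}
+\delta^{-1/2}\Vert g\Vert_{L^{2}(V^{\ast})}+\Vert k\Vert_{L^{1}(H)}.
\label{energy}
\end{equation}
If $k=0$, the same bound holds for
$\delta^{1/2}\Vert\bY_{1}-\bY_{2}\Vert_{L^{2}(V)}$.

\emph{(ii)} Suppose that $\bY_{1}(t_{0})=\bY_{2}(t_{0})$, that $\bY_{1}$ has
the deterministic forcing $g(\cdot-t_{0})$ and that $\bY_{2}$ has none. Then
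\begin{equation}
\Vert(\bY_{1}-\bY_{2})(t_{0}+\tau)-\by^{g}(\tau)\Vert_{H}^{2}\leq
\frac{1}{\delta}\int_{t_{0}}^{t_{0}+\tau}
\big(\Vert A0\Vert_{V^{\ast}}+2c_{0}\Vert\bY_{2}\Vert_{V}\big)^{2}dt.
\label{superp}
\end{equation}
\end{lemma}

\begin{proof}
The noise cancels in $\bz:=\bY_{1}-\bY_{2}$, so that
\[
\tfrac{d}{dt}\Vert\bz\Vert_{H}^{2}+\delta\Vert\bz\Vert_{V}^{2}\leq
\delta^{-1}\Vert g\Vert_{V^{\ast}}^{2}+2\Vert k\Vert_{H}\Vert\bz\Vert_{H}.
\]
This gives (i). The process $\bY_{2}+\by^{g}(\cdot-t_{0})$ solves the equation
of $\bY_{1}$ with the additional forcing
$A\bY_{2}+A\by^{g}-A(\bY_{2}+\by^{g})$, whose norm is at most
$\Vert A0\Vert_{V^{\ast}}+2c_{0}\Vert\bY_{2}\Vert_{V}$. Hence (ii) follows from
(i).
\end{proof}

\section{Approximate controllability}

\subsection{Displacements in short time}

For a closed subspace $E'\subseteq H$, let $\cR(E')$ be the set of $\bff\in H$
with the following property: for every $\varepsilon>0$ there are
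$\tau\in(0,\varepsilon)$ and $g\in L^{2}(0,\tau;E')$ such that
$\Vert\by^{g}(\tau)-\bff\Vert_{H}<\varepsilon$. This set is closed. Our aim is
to prove that $\cR(E)=H$. We put
\[
\cL:=\{\bff\in H\mid\R\bff\subseteq\cR(E)\},\qquad\cN:=V\cap\cL^{\perp},
\]
the orthogonal complement being taken in $H$.

\begin{proposition}
\label{P_crit}
The set $\cL$ is a closed subspace containing $E$. An element $\bff\in H$
belongs to $\cR(E)$ if, for every $\varepsilon>0$, there are
$\tau\in(0,\varepsilon)$, $\by\in L^{2}(0,\tau;V)\cap W^{1,2}(0,\tau;V^{\ast})$
and $k\in L^{2}(0,\tau;H)$ such that
\begin{gather*}
\Vert\by(0)\Vert_{H}+\Vert\by(\tau)-\bff\Vert_{H}
+\Vert k\Vert_{L^{1}(H)}\leq\varepsilon,\\
\Big|\int_{0}^{\tau}\langle\by'-A\by-k,\bz\rangle\,dt\Big|\leq
\varepsilon\Vert\bz\Vert_{L^{2}(V)},\quad\forall\bz\in L^{2}(0,\tau;\cN).
\end{gather*}
In particular, $\cR(E)=H$ if $\cN=\{0\}$.
\end{proposition}

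\begin{proof}
The right-hand side of (\ref{superp}) does not depend on $g$. Hence, if
$\bff\in\cR(E)$, the noiseless system can be taken from any state $\by_{0}$
arbitrarily close to $\by_{0}+\bff$, in an arbitrarily short time. By
(\ref{energy}), errors are not amplified afterwards. It follows that $\cR(E)$
is stable under addition and that $\cL$ is a closed subspace. For $\bff\in E$,
take $g=\bff/\tau$ and compare $\by^{g}$ with $t\mathbf{v}/\tau$, where
$\mathbf{v}\in V$ is close to $\bff$ in $H$. Estimate (\ref{energy}) shows that
$E\subseteq\cL$.

Next we prove that $\cR(\cL)\subseteq\cR(E)$. Let $g\in L^{2}(0,\tau;\cL)$,
$G(t):=\int_{0}^{t}g$ and $t_{j}:=j\tau/m$. Let $\by_{m}$ be the
right-continuous path which starts from $0$, solves $\by'=A\by$ between the
nodes, and jumps by $G(t_{j})-G(t_{j-1})\in\cL$ at $t_{j}$. We claim that
$\by_{m}(\tau)\to\by^{g}(\tau)$. Both sides are $1$-Lipschitz functions of
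$g\in L^{1}(0,\tau;H)$, so it suffices to check this for arbitrary
$g\in L^{2}(0,\tau;V)$. Let $G_{m}:=G(t_{j})$ on $[t_{j},t_{j+1})$. The
continuous path $\hat{\by}:=\by_{m}+G-G_{m}$ satisfies
\[
\hat{\by}'=A(\hat{\by}-G+G_{m})+g,\qquad\hat{\by}(\tau)=\by_{m}(\tau),
\]
and the claim follows from (\ref{energy}). Each jump can be reproduced by an
$E$-valued forcing, with arbitrarily small error and duration. Thus
$\by^{g}(\tau)$ can be approached with $E$-valued forcings in a time less than
$2\tau$, which proves the inclusion.

The annihilator of the subspace $L^{2}(0,\tau;\cL)$ of $L^{2}(0,\tau;V^{\ast})$
is $L^{2}(0,\tau;\cN)$. By the Hahn--Banach theorem, the hypothesis provides
$g\in L^{2}(0,\tau;\cL)$ with
$\Vert\by'-A\by-k-g\Vert_{L^{2}(V^{\ast})}\leq2\varepsilon$. By (\ref{energy}),
$\bff\in\cR(\cL)\subseteq\cR(E)$. If $\cN=\{0\}$, we can take
$\by(t)=t\bff/\tau$ for every $\bff$ in the dense subspace $V$.
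\end{proof}

\subsection{The cell equation}

Let $\T:=\R/2\pi\mathbb{Z}$. We call \emph{elliptic field} a map
$J:\R\times\T\to\R^{2\times2}$ which is bounded together with all its
derivatives and satisfies, for some $K\geq1$,
\[
\det(P,J(\sigma,\vartheta)P)\geq|P|^{2}/K,\quad\forall P\in\R^{2}.
\]
The constants in this subsection do not change when $J$ is translated in
$\sigma$. For $\ell\geq1$, let $\mathcal{C}$ be the Banach algebra
$C^{1/2}([0,\ell]\times\T)$. Its norm is the supremum norm plus the H\"{o}lder
seminorm over pairs of points at distance at most one.

\begin{lemma}
\label{L_cell}
Let $J$ be an elliptic field. There are $\mu_{0}\in(0,1]$ and $C$, independent
of $\ell$, and a linear operator $\cS$ on $\mathcal{C}^{2}$ such that
\begin{gather*}
(\partial_{\sigma}-J\partial_{\vartheta})\cS F=F,\qquad
\int_{\T}\cS F(0,\vartheta)\,d\vartheta=0,\\
\Vert e^{-\mu\sigma}\nabla_{\sigma,\vartheta}\cS F\Vert_{\mathcal{C}}\leq
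C\Vert e^{-\mu\sigma}F\Vert_{\mathcal{C}},\quad\forall\mu\in[0,\mu_{0}].
\end{gather*}
\end{lemma}

\begin{proof}
Let $\dot{H}$ be the space of maps $U:\R\times\T\to\R^{2}$ with
$\nabla U\in L^{2}$, modulo constants. For $U\in\dot{H}$, put
$F:=\partial_{\sigma}U-J\partial_{\vartheta}U$. We have
\begin{equation}
\int_{\T}\det(\partial_{\vartheta}U,\partial_{\sigma}U)\,d\vartheta
=-\frac{d}{d\sigma}\int_{\T}U_{1}\,\partial_{\vartheta}U_{2}\,d\vartheta.
\label{null}
\end{equation}
By Wirtinger's inequality, the last integral is bounded in absolute value by
$\Vert\partial_{\vartheta}U\Vert_{L^{2}(\T)}^{2}$. The determinant is at least
$|\partial_{\vartheta}U|^{2}/K-|\partial_{\vartheta}U||F|$. Therefore
\begin{equation}
\int\varpi|\nabla U|^{2}\leq C\int\varpi|F|^{2}  \label{weighted}
\end{equation}
for every bounded weight $\varpi(\sigma)>0$ with $|\varpi'|\leq\varpi/(2K)$.

For $\varpi=1$, this estimate is uniform on the segment joining $J$ to the
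rotation by $\pi/2$. For the rotation we get the Cauchy--Riemann operator,
which maps $\dot{H}$ onto $L^{2}$, as one sees with Fourier series in
$\vartheta$. By the method of continuity,
$\partial_{\sigma}-J\partial_{\vartheta}:\dot{H}\to L^{2}$ is an isomorphism.

Now take $\varpi=e^{-|\sigma-j|/(2K)}$ in (\ref{weighted}) and apply the
interior Schauder estimate for elliptic systems. With
$\Sigma_{j}:=[j-1,j+1]\times\T$ we obtain, for compactly supported $F$,
\begin{equation}
\Vert\nabla U\Vert_{C^{1/2}(\Sigma_{j})}\leq C\sum_{i\in\mathbb{Z}}
e^{-|i-j|/(4K)}\Vert F\Vert_{C^{1/2}(\Sigma_{i})}.  \label{offdiag}
\end{equation}
Given $F\in\mathcal{C}^{2}$, extend it constantly in $\sigma$ and cut it off
within distance one of $[0,\ell]$. Let $\cS F$ be the restriction of the
corresponding $U$, suitably normalized. The required estimate follows from
(\ref{offdiag}), with $\mu_{0}=1/(8K)$.
\end{proof}

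The next lemma is a version, on the cylinder, of the univalence theorem of
Alessandrini and Nesi \cite{AN}. We write $\mathbf{j}:=(0,1)$.

\begin{lemma}
\label{L_Z}
Let $J$ be an elliptic field. The equation
$\partial_{\sigma}Z=J\partial_{\vartheta}Z$ has a solution
$Z=\vartheta\mathbf{j}+Z^{\circ}$, with $Z^{\circ}$ periodic in $\vartheta$ and
$Z(0,0)=0$, which is a bi-Lipschitz diffeomorphism of $\R^{2}$. Its derivatives
of positive order are bounded, and
\begin{equation}
Z_{1}(\sigma,\vartheta)-Z_{1}(\sigma',\vartheta')\leq C-(\sigma-\sigma')/K,
\quad\forall\sigma\geq\sigma'.  \label{drift}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{offdiag}) and a partition of unity in $\sigma$, the equation
$(\partial_{\sigma}-J\partial_{\vartheta})Z^{\circ}=J\mathbf{j}$ has a periodic
solution with bounded gradient. The higher derivatives are bounded by elliptic
regularity.

Identity (\ref{null}) remains valid for $Z$. Since $\partial_{\vartheta}Z$ has
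mean $\mathbf{j}$, its left-hand side is at least $2\pi/K$. The integral on its
right-hand side differs from $2\pi Z_{1}(\sigma,\vartheta)$ by a bounded
quantity. This gives (\ref{drift}).

Consequently $Z$ induces a proper map of $\R\times\T$ into itself. This map is
properly homotopic to $(-\sigma,\vartheta)$, so its degree has modulus one.
Moreover, $|\nabla Z|^{2}\leq C\det(\partial_{\vartheta}Z,\partial_{\sigma}Z)$,
so $Z$ is quasiregular up to orientation. By Sto\"{\i}low's factorization
\cite{AIM}, it is open and discrete, and its local degrees are nonzero and of
one sign. The induced map is therefore bijective, and $Z$ is a homeomorphism of
$\R^{2}$.

Since $J_{12}\leq-1/K$, the equation expresses the divergence-free field
$(-\partial_{\vartheta}Z_{2},\partial_{\sigma}Z_{2})$ as a linear function of
$\nabla Z_{1}$. The scalar product of these two vectors is
$\det(\partial_{\vartheta}Z,\partial_{\sigma}Z)$. Thus $Z_{1}$ solves a scalar
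elliptic equation with smooth coefficients. By the Hartman--Wintner theorem
\cite{HW}, its level set near a critical point would consist of at least two
crossing arcs. This is impossible for a component of a homeomorphism, so
$\nabla Z$ never vanishes.

The same argument applies to every limit of translates of the pair $(J,Z)$. By
compactness, $\inf|\nabla Z|>0$. Hence $(\nabla Z)^{-1}$ is bounded and
$Z^{-1}$ is Lipschitz.
\end{proof}

\subsection{An algebra of power series}

Let $0<h\ll r\ll1$, and set
\[
\ell:=r^{2}/h,\qquad N:=\lfloor r^{3}/h\rfloor .
\]
Besides the fast variables $(\sigma,\vartheta)\in[0,\ell]\times\T$, we use slow
variables $v=(v_{1},\dots,v_{n})$ and write
$\partial_{j}:=\partial/\partial v_{j}$. Let $\mathcal{A}$ be the Banach
algebra of series $F=\sum_{\alpha}F_{\alpha}(\sigma,\vartheta)v^{\alpha}$ such
that
\[
\Vert F\Vert:=\sum_{\alpha}r^{|\alpha|}
\big\Vert e^{-|\alpha|\sigma/\ell}F_{\alpha}\big\Vert_{\mathcal{C}}<\infty .
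\]
For $\lambda\geq0$ we put
$\Vert F\Vert_{\lambda}:=\Vert e^{-\lambda h\sigma}F\Vert$, so that
$\Vert FG\Vert_{\lambda}\leq\Vert F\Vert\Vert G\Vert_{\lambda}$. Let
$\mathcal{P}$ be the subspace of polynomials of degree at most $N$. The
truncation $\Pi:\mathcal{A}\to\mathcal{P}$ has norm one. Since $e/6<1/2$, for
$|v|_{\infty}\leq r/6$ we have the pointwise bounds
\begin{equation}
|F|\leq\Vert F\Vert,\qquad|\partial_{j}F|\leq Cr^{-1}\Vert F\Vert,\qquad
|F-\Pi F|\leq2^{-N}\Vert F\Vert.  \label{pointwise}
\end{equation}
The operators $\cS$ and $IF:=h\int_{0}^{\sigma}F\,d\sigma'$ act coefficient by
coefficient.

\begin{lemma}
\label{L_ops}
Suppose that $h\leq r^{3}$ and $r+h\lambda\leq\mu_{0}$. For every $F$ with
components in $\mathcal{P}$,
\begin{gather*}
\Vert\nabla_{\sigma,\vartheta}\cS F\Vert_{\lambda}
+\lambda\Vert IF\Vert_{\lambda}\leq C\Vert F\Vert_{\lambda},\\
\Vert h\partial_{j}F\Vert_{\lambda}+\Vert\partial_{j}IF\Vert_{\lambda}
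+\Vert h\cS F\Vert_{\lambda}+\Vert h\partial_{j}\cS F\Vert_{\lambda}
\leq Cr\Vert F\Vert_{\lambda},
\end{gather*}
where $C$ does not depend on $r$, $h$ or $\lambda$.
\end{lemma}

\begin{proof}
The coefficient $F_{\alpha}$ carries the weight $r^{|\alpha|}e^{-\mu\sigma}$,
where $\mu=h(r^{-2}|\alpha|+\lambda)\leq\mu_{0}$. Lemma \ref{L_cell} therefore
gives the bound on $\nabla_{\sigma,\vartheta}\cS$.

The derivative $\partial_{j}$ multiplies a coefficient by
$\alpha_{j}\leq|\alpha|$ and its weight by $r^{-1}e^{\sigma/\ell}$. Hence
$h\partial_{j}$ has norm at most $ChN/r\leq Cr^{2}$. Next,
\[
\Big\Vert e^{-\mu\sigma}\int_{0}^{\sigma}F_{\alpha}\,d\sigma'
\Big\Vert_{\mathcal{C}}\leq
C\min(\ell,\mu^{-1})\Vert e^{-\mu\sigma}F_{\alpha}\Vert_{\mathcal{C}}.
\]
Thus $I$ has norm at most $C\min(r^{2},\lambda^{-1})$. Since
$h|\alpha|\leq r^{2}\mu$, the operator $\partial_{j}I$ has norm at most $Cr$.

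Finally, $h\cS F=I\partial_{\sigma}\cS F+h(\cS F)|_{\sigma=0}$. The function
$(\cS F)|_{\sigma=0}$ has mean zero in $\vartheta$, so its norm is at most
$C\Vert\partial_{\vartheta}\cS F\Vert_{\lambda}$. The last two bounds follow.
\end{proof}

\subsection{The oscillating solution}

Take a point of $\bar{\cO}$ as origin, choose orthonormal coordinates, and fix
$L>0$. Small parameters will be chosen in the order $r,d,\tau,h$. From now on,
$C$ and $c$ are positive constants independent of these four parameters, while
$C'$ may depend on everything except $h$.

The variable $t$ is now a rescaled time, so that the equation reads
$\tau^{-1}\partial_{t}y=\dv\ba(x,\nabla y)$. With $x'':=(x_{3},\dots,x_{n})$, we
work on the box
\[
\cK:=\{(t,s,\theta,x'')\mid0\leq s\leq r^{2},\
|(t,\theta,x'')|_{\infty}\leq r/6\}.
\]
Elements of $\mathcal{A}$ become functions on $\cK$ through the substitution
\[
\sigma=s/h,\qquad\vartheta=\theta/h,\qquad v=(t,\theta,x'').
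\]
Differentiation in $\theta$ then corresponds to $h^{-1}D$, where
$D:=\partial_{\vartheta}+h\partial_{2}$. For $n=2$, all terms with indices
$j\geq3$ are absent. We set
\[
\varrho:=he^{\sigma},\qquad X^{0}(v):=(d-L|v|^{2},\,v_{2}).
\]

\begin{proposition}
\label{P_osc}
For every sufficiently small $r$ there is $d_{0}>0$ with the following
property. If $d\in(0,d_{0})$, $\tau\in(0,1)$ and $h$ is small enough, there are
$C^{1}$ functions $X$, $y_{h}$, $\zeta$ on $\cK$, with values in $\R^{2}$, $\R$,
$\R^{n}$, such that
\[
\Phi(t,s,\theta,x''):=(t,X,x'')=(t,x)
\]
is bi-Lipschitz with constant $C$. Moreover, with $\partial_{t}$, $\nabla$ and
$\dv$ taken in the variables $(t,x)$:

\emph{(i)} $|X-X^{0}(v)|\leq C(s+h)$ and $X_{1}\leq d-L|v|^{2}-cs+Ch$;

\emph{(ii)} $|y_{h}|\leq Ch\varrho$, $|\partial_{t}y_{h}|\leq C\varrho$,
$|\nabla y_{h}-\zeta|\leq Ch$ and $\varrho\leq|\zeta|\leq C\varrho$;

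\emph{(iii)} $|\tau^{-1}\partial_{t}y_{h}-\dv\ba(x,\zeta)|\leq C'h$ wherever
$x_{1}\geq-2d$ and $\varrho\geq3R_{0}$.
\end{proposition}

\noindent\textit{Remark.} The first two components of $\zeta$ are prescribed to
be $\varrho(\cos\vartheta,\sin\vartheta)$. The unknown is the position $X$ at
which this value is taken. The behaviour of $\ba$ at infinity then enters only
through bounded coefficients depending on $\sigma$, and no limit of these
coefficients is needed.

\begin{proof}
\emph{Step 1. The hodograph system.} For $\eta\in\R^{2}$ put
$\eta^{\perp}:=(-\eta_{2},\eta_{1})$, and let
$\be:=(\cos\vartheta,\sin\vartheta)$. To an unknown $X\in\mathcal{P}^{2}$ we
associate
\begin{gather*}
P:=h^{-1}DX,\qquad Q:=h^{-1}\partial_{\sigma}X,\qquad\Delta:=\det(P,Q),\\
\varphi:=\int_{0}^{\sigma}e^{\sigma'-\sigma}\,\be\cdot Q\,d\sigma',\qquad
p_{j}:=h\partial_{j}\varphi-\be\cdot\partial_{j}X\quad(j\neq2),\\
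\mathbf{p}:=(\be,p_{3},\dots,p_{n}),\qquad
\sE\eta:=(\eta,-\partial_{3}X\cdot\eta,\dots,-\partial_{n}X\cdot\eta).
\end{gather*}
Let $\hat{\varrho}$ be a fixed smooth nondecreasing function of $\varrho$, equal
to $2R_{0}$ for $\varrho\leq R_{0}$ and to $\varrho$ for $\varrho\geq3R_{0}$.
With $x=(X,v_{3},\dots,v_{n})$, put
\begin{equation}
\sA:=D_{\zeta}\ba(x,\hat{\varrho}\mathbf{p}),\qquad
a_{0}:=\hat{\varrho}^{-1}(\dv_{x}\ba)(x,\hat{\varrho}\mathbf{p}).  \label{defA}
\end{equation}
Let $m_{ik}:=\sE\be_{i}\cdot\sA\sE\be_{k}$, where $\be_{1}:=\be$ and
$\be_{2}:=\be^{\perp}$, and define
\[
J\eta:=\frac{(m_{12}+m_{21})\,\be\cdot\eta-m_{11}\,\be^{\perp}\cdot\eta}
{m_{22}}\,\be+(\be\cdot\eta)\,\be^{\perp}.
\]
We shall solve the system
\begin{equation}
Q=\Pi\Big[JP+\frac{h\Delta}{m_{22}}\Big(a_{0}
+\sum_{j,k\geq3}\sA_{jk}\partial_{j}p_{k}-\frac{p_{1}}{\tau}\Big)\be\Big].
\label{hodo}
\end{equation}

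Denote by $\mathbf{s}$ the list consisting of $x$ and of $p_{j},\partial_{j}X$
for $j\geq3$. Let $\sA_{0}$ and $J_{0}$ be the values of $\sA$ and $J$ at
$\mathbf{s}=0$; they are defined for all $\sigma\in\R$. At $\mathbf{s}=0$ we
have $\delta\leq m_{22}\leq c_{0}$ and
\[
\det(\eta,J_{0}\eta)=m_{22}^{-1}\,(\eta^{\perp},0)\cdot\sA_{0}(\eta^{\perp},0)
\geq\delta|\eta|^{2}/c_{0}.
\]
By (A$_{3}$), $J_{0}$ is an elliptic field, and it depends on $h$ only through a
translation in $\sigma$. Again by (A$_{3}$), the functions $\sA$, $a_{0}$,
$m_{22}^{-1}$ and $J$ are power series in $\mathbf{s}$ whose coefficients of
order $i$ have $\mathcal{C}$-norm at most $C^{1+i}$. They therefore define
bounded Lipschitz maps on a ball of fixed radius in $\mathcal{A}$.\smallskip

\emph{Step 2. Solution of the system.} Let $\cS$ and $Z$ be given by Lemmas
\ref{L_cell} and \ref{L_Z} for the field $J_{0}$. We look for
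\[
X=X^{0}+hZ^{\circ}+h\cS F,\qquad F\in\mathcal{P}^{2},\quad\Vert F\Vert\leq1.
\]
Then
\begin{equation}
Q=\partial_{\sigma}Z+\partial_{\sigma}\cS F,\qquad
P=\partial_{\vartheta}Z+\partial_{\vartheta}\cS F+(\partial_{2}X-\mathbf{j}),
\label{PQ}
\end{equation}
and (\ref{hodo}) is equivalent to
\begin{multline}
F=J_{0}(\partial_{2}X-\mathbf{j})\\
+\Pi\Big[(J-J_{0})P+\frac{\Delta}{m_{22}}\Big(ha_{0}
+\sum_{j,k\geq3}\sA_{jk}\,h\partial_{j}p_{k}-\frac{h}{\tau}p_{1}\Big)\be\Big].
\label{fixed}
\end{multline}
Assume that $d\leq r$ and $h\leq\min(\tau,r^{3}/2)$. By Lemma \ref{L_ops}, the
elements $P,Q,\Delta,\varphi$ have norm at most $C$ and are $C$-Lipschitz in
$F$. We also have $\Vert X^{0}\Vert+\Vert hZ^{\circ}\Vert\leq Cr$. By the same
lemma, the elements
\[
x,\qquad\partial_{2}X-\mathbf{j},\qquad\partial_{j}X\ \text{and}\ p_{j}\
(j\neq2),\qquad h\partial_{j}p_{k}
\]
have norm at most $Cr$ and are $Cr$-Lipschitz in $F$. By Step 1, this is then
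true of $J-J_{0}$ and of the whole right-hand side of (\ref{fixed}). For small
$r$, the contraction principle gives a solution with $\Vert F\Vert\leq Cr$.

On $\cK$, the function $X-hZ(s/h,\theta/h)$ has gradient at most $Cr$. Since
$\cK$ is convex and $Z$ is bi-Lipschitz, $\Phi$ is bi-Lipschitz for small $r$,
and $\Delta\geq c$. Furthermore, $|hZ^{\circ}|\leq C(s+h)$ and
$|h\cS F|\leq Cr(s+h)$. Together with (\ref{drift}), this proves (i).\smallskip

\emph{Step 3. Return to the original variables.} Define
\[
y_{h}:=h\varrho\varphi,\qquad\zeta:=\varrho\mathbf{p}.
\]
The $\be^{\perp}$-component of the bracket in (\ref{hodo}) is $\be\cdot P$,
which already belongs to $\mathcal{P}$. Hence the identity
\begin{equation}
\be^{\perp}\cdot Q=\be\cdot P  \label{curl}
\end{equation}
holds exactly. An integration by parts gives
\[
h\varphi=\be\cdot X-e^{-\sigma}\,\be\cdot X|_{\sigma=0}
-\int_{0}^{\sigma}e^{\sigma'-\sigma}\,\be\cdot X\,d\sigma',
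\]
so $\varphi$ is of class $C^{1}$. By (\ref{curl}),
$D(\be\cdot X)=(1+\partial_{\sigma})(\be^{\perp}\cdot X)$. We deduce that
\begin{equation}
(1+\partial_{\sigma})\varphi=\be\cdot Q,\qquad
D\varphi=\be\cdot P-e^{-\sigma}\,\be\cdot P|_{\sigma=0}.  \label{phi}
\end{equation}
These relations and the definition of $p_{j}$ yield, on $\cK$,
\begin{equation}
dy_{h}=\zeta\cdot dx+\varrho p_{1}\,dt-h\,(\be\cdot P|_{\sigma=0})\,d\theta.
\label{contact}
\end{equation}
Since $\varrho\geq h$, assertion (ii) follows.

From (\ref{phi}) and the second bound in (\ref{pointwise}) we also get
\[
\partial_{\sigma}\zeta=\varrho\,\sE\be,\qquad
|D\zeta-\varrho\,\sE\be^{\perp}|\leq C'h^{2}.
\]
Inverting the differential of $\Phi$ gives $\nabla s=\Delta^{-1}\sE P^{\perp}$
and $\nabla\theta=-\Delta^{-1}\sE Q^{\perp}$. Where $\varrho\geq3R_{0}$, the
chain rule therefore shows that, up to an error of at most $C'h$,
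\[
\dv\ba(x,\zeta)=\frac{\varrho}{h\Delta}
\big(\sE P^{\perp}\cdot\sA\sE\be-\sE Q^{\perp}\cdot\sA\sE\be^{\perp}\big)
+\varrho\Big(a_{0}+\sum_{j,k\geq3}\sA_{jk}\partial_{j}p_{k}\Big).
\]
By (\ref{curl}), the first parenthesis equals
\[
m_{21}\,\be\cdot P-m_{11}\,\be^{\perp}\cdot P-m_{22}\,\be\cdot Q
+m_{12}\,\be^{\perp}\cdot Q=m_{22}\,\be\cdot(JP-Q).
\]
By (\ref{pointwise}), equation (\ref{hodo}) holds without $\Pi$ up to an error
of at most $C2^{-N}$. Using (\ref{contact}), we conclude that
\[
|\tau^{-1}\partial_{t}y_{h}-\dv\ba(x,\zeta)|\leq Ce^{s/h}2^{-N}+C'h.
\]
If $x_{1}\geq-2d$ and $h$ is small, (i) gives $s\leq4d/c$. We choose $d_{0}\leq r$
such that $4d_{0}/c\leq r^{3}/2$. Then
$e^{s/h}2^{-N}\leq2e^{-(\log2-1/2)r^{3}/h}$, and (iii) follows.
\end{proof}

\subsection{The variational equation}

We now solve the equation linearized around $y_{h}$, with data on the face
$\{s=0\}$. As in Holmgren's theorem, the domain depends neither on the data nor
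on $\tau$. Put $\cK_{t}:=\{x\mid(t,x)\in\Phi(\cK)\}$, and let $\sA$ be given by
(\ref{defA}).

\begin{proposition}
\label{P_var}
In the setting of Proposition \ref{P_osc}, let $r$ be small enough. For every
polynomial $w_{0}(v)$ and all small $h$ there is $w\in C^{1}(\cK)$ such that
\begin{gather}
|\partial_{t}w|+|\nabla w|\leq C',\qquad|w-w_{0}(v)|\leq C'(s+h),
\label{wbound}\\
\Big|\int_{\cK_{t}}\big(\tau^{-1}\partial_{t}w\,z
+\sA\nabla w\cdot\nabla z\big)\,dx\Big|\leq C'\sqrt{h}\,\Vert z\Vert_{H^{1}}.
\label{wweak}
\end{gather}
The last inequality holds for every $t$ and every $z\in H^{1}(\cK_{t})$ which
vanishes near the faces other than $\{s=0\}$.
\end{proposition}

\begin{proof}
The gradient in the variables $(s,\theta,x'')$ is
\[
\tilde{\nabla}w:=(h^{-1}\partial_{\sigma}w,\,h^{-1}Dw,\,\partial_{3}w,\dots,
\partial_{n}w).
\]
Let $\sM$ be the Jacobian matrix of $x$ in these variables, so that
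$|\det\sM|=\Delta$. By (\ref{PQ}), it is within distance $Cr$, in
$\mathcal{A}$, of $\operatorname{diag}(\nabla Z,\mathrm{Id})$. It is therefore
invertible over $\mathcal{A}$. Moreover,
\[
\sK:=\Delta\,\sM^{-1}\sA\,\sM^{-\top}\quad\text{satisfies}\quad
\Vert\sK-\sK_{0}\Vert\leq Cr,
\]
where $\sK_{0}=(k_{ij}(\sigma,\vartheta))$ is bounded together with all its
derivatives and has uniformly positive definite symmetric part. The time
derivative at fixed $x$ is
$\partial_{t}w=\partial_{1}w-\sM^{-1}(\partial_{1}X,0)\cdot\tilde{\nabla}w$.

Put $(q_{1},\dots,q_{n}):=\Pi(\sK\tilde{\nabla}w)$ and
$q_{0}:=\Pi(\Delta\,\partial_{t}w)$. We introduce a stream function $\psi$ and
seek $U=(\psi,w)\in\mathcal{P}^{2}$ such that
\begin{equation}
q_{1}=h^{-1}D\psi+I\Big(\frac{q_{0}}{\tau}-\sum_{j\geq3}\partial_{j}q_{j}\Big),
\qquad q_{2}=-h^{-1}\partial_{\sigma}\psi.  \label{stream}
\end{equation}
The principal part of this system is
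\[
k_{11}\partial_{\sigma}w+k_{12}\partial_{\vartheta}w=\partial_{\vartheta}\psi,
\qquad
k_{21}\partial_{\sigma}w+k_{22}\partial_{\vartheta}w=-\partial_{\sigma}\psi.
\]
Solved for the $\sigma$-derivatives, it reads
$\partial_{\sigma}U=J_{1}\partial_{\vartheta}U$. Here $J_{1}$ is an elliptic
field, because these relations turn
$\det(\partial_{\vartheta}U,\partial_{\sigma}U)$ into the value of the quadratic
form $(k_{ij})_{i,j\leq2}$ at $\nabla_{\sigma,\vartheta}w$. Like $J_{0}$, it
depends on $h$ only through a translation.

Let $\cS_{1}$ be the corresponding operator from Lemma \ref{L_cell}, and
substitute $U=(0,w_{0})+h\cS_{1}F$, with $h$ so small that $N\geq\deg w_{0}$.
Then (\ref{stream}) becomes a linear equation $F=F_{0}+\mathcal{T}F$ in
$\mathcal{P}^{2}$, where $\Vert F_{0}\Vert_{\lambda}\leq C'$. Each term of
$\mathcal{T}$ is a product of operators of norm at most $C$ and of at least one
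of the factors
\[
\sK-\sK_{0},\qquad h\partial_{j}\cS_{1},\qquad\partial_{j}I,\qquad\tau^{-1}I.
\]
Take $\lambda:=1/(r\tau)$. By Lemma \ref{L_ops}, each of these factors has norm
at most $Cr$ with respect to $\Vert\cdot\Vert_{\lambda}$, once $h$ is small.
Thus, for $r$ small independently of $\tau$ and $w_{0}$, there is a solution,
and $\Vert F\Vert\leq Ce^{\lambda r^{2}}\Vert F\Vert_{\lambda}\leq C'$. This
gives (\ref{wbound}), as well as $|\tilde{\nabla}\psi|\leq C'$ and
$|\psi|\leq C'(s+h)$.

We change variables in (\ref{wweak}) and use (\ref{pointwise}). Up to an error
of at most $C'2^{-N}\Vert z\Vert_{H^{1}}$, the integral equals
\[
\int\big(\tau^{-1}q_{0}z+q\cdot\tilde{\nabla}z\big)\,ds\,d\theta\,dx''
=\int\big(\partial_{\theta}\psi\,\partial_{s}z
-\partial_{s}\psi\,\partial_{\theta}z\big)\,ds\,d\theta\,dx''.
\]
The equality follows from (\ref{stream}) and an integration by parts, since
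$\partial_{s}I$ is the identity and the term $I(\cdots)$ vanishes at $s=0$. The
last integral is zero when $\psi$ is replaced by a $C^{1}$ function vanishing
near $s=0$. We may therefore cut $\psi$ off so that it is supported in
$\{s\leq h\}$. Its gradient is still bounded by $C'$, and (\ref{wweak}) follows
from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The controllability theorem}

\begin{proposition}
\label{P_all}
We have $\cR(E)=H$.
\end{proposition}

\begin{proof}
Let $B_{0}$ be an open ball centred on $\Gamma_{0}$ with
$B_{0}\cap\Gamma\subseteq\Gamma_{0}$, and put $\tilde{\cO}:=\cO\cup B_{0}$.
Since $E\subseteq\cL$, every $\bz=(z,\bar{z})\in\cN$ satisfies $\bar{z}=0$ on
$\Gamma_{0}$. Hence $z$, extended by zero, belongs to $H^{1}(\tilde{\cO})$. Let
$\mathcal{D}$ be the largest open subset of $\tilde{\cO}$ on which all these
functions vanish a.e. It contains the nonempty set $B_{0}\setminus\bar{\cO}$. By
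Proposition \ref{P_crit}, it suffices to prove that $\mathcal{D}=\tilde{\cO}$.

Suppose the contrary. As $\tilde{\cO}$ is connected, some ball contained in
$\mathcal{D}$ has a point of
$\tilde{\cO}\setminus\mathcal{D}\subseteq\bar{\cO}$ on its boundary. We take
this point as origin and $(-R,0,\dots,0)$ as the centre of the ball. We shall
show that $0\in\mathcal{D}$, a contradiction.\smallskip

\emph{Step 1. Geometry.} Let $L:=16/R$ and fix $r$ as in Propositions
\ref{P_osc} and \ref{P_var}. Write $\hat{x}:=(x_{2},\dots,x_{n})$,
$d_{\ast}:=\sqrt{d/L}$ and
\[
\mathcal{Q}:=\{|x_{1}|<3d,\ |\hat{x}|<4d_{\ast}\}.
\]
For small $d$ we have $\mathcal{Q}\subset\tilde{\cO}$ and, since
$(R-d)^{2}+16d_{\ast}^{2}<R^{2}$,
\begin{equation}
\mathcal{Q}\cap\{x_{1}\leq-d\}\subset\mathcal{D}.  \label{behind}
\end{equation}
By Proposition \ref{P_osc}(i), the points of $\cK$ where $x_{1}\geq-2d$ satisfy
$L|v|^{2}+cs\leq4d$ when $h$ is small. For small $d$, they therefore stay away
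from all faces of $\cK$ except $\{s=0\}$, and their images lie in
\[
\mathcal{Q}':=\{|t|\leq2d_{\ast},\ |x_{1}|\leq2d,\ |\hat{x}|\leq3d_{\ast}\}
\subset(-\tfrac12,\tfrac12)\times\mathcal{Q}.
\]

Consider the convex neighbourhood of the origin
\[
\mathcal{W}:=\{(t,x)\mid-2d<x_{1}<d/2-L(t^{2}+|\hat{x}|^{2})\}.
\]
It does not meet $\Phi(\partial\cK)$, since
$x_{1}+L(t^{2}+|\hat{x}|^{2})=d+O(h)$ on the face $\{s=0\}$. It does meet
$\Phi(\cK)$: the segment $\{v=0\}$ contains a point where $x_{1}=-d$, and
$|\hat{x}|\leq Cd$ there. By invariance of domain and connectedness,
$\mathcal{W}\subset\Phi(\cK)$.

We now fix $d$. We also fix $t_{1}>0$ and a ball $B_{1}\subset\mathcal{Q}$
centred at the origin such that
$[-t_{1},t_{1}]\times B_{1}\subset\mathcal{W}\cap\{x_{1}>-d\}$. None of these
choices depends on $\tau$ or $h$.\smallskip

\emph{Step 2. An approximate trajectory.} Let $f\in C_{c}^{\infty}(B_{1})$ and
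$\varepsilon\in(0,1)$. Put $f_{\ast}(t,x):=\chi_{0}(t)f(x)$, where $\chi_{0}$ is
smooth, equal to $0$ for $t\leq-t_{1}$ and to $1$ for $t\geq t_{1}$. Let
\[
f_{0}(v):=f_{\ast}(v_{1},\,d-L|v|^{2},\,v_{2},\dots,v_{n}),
\]
and let $\chi_{1}\in C_{c}^{\infty}((-\frac12,\frac12)\times\mathcal{Q})$ be
equal to $1$ on $\mathcal{Q}'$. By the Weierstrass theorem there is a
polynomial $w_{0}$ such that
\[
\tilde{f}(t,x):=f_{\ast}(t,x)+\chi_{1}(t,x)\,(w_{0}-f_{0})(t,\hat{x})
\quad\text{satisfies}\quad
\Vert\tilde{f}-f_{\ast}\Vert_{C^{1}}\leq\varepsilon.
\]
For $\tau\in(0,1)$ and small $h$, let $w$ be given by Proposition \ref{P_var}.
By (\ref{wbound}) and Proposition \ref{P_osc}(i),
\begin{equation}
|w-\tilde{f}|\leq C'(s+h)\quad\text{on }\Phi(\cK)\cap\{x_{1}\geq-2d\}.
\label{match}
\end{equation}

Choose a smooth cutoff $\chi(\sigma)$, equal to $0$ for $\sigma\leq1/2$ and to
$1$ for $\sigma\geq1$, and a smooth cutoff $\kappa(x_{1})$, equal to $0$ for
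$x_{1}\leq-3d/2$ and to $1$ for $x_{1}\geq-d$. Define
\[
y:=\tilde{f}+\kappa(x_{1})\chi(\sigma)\,(y_{h}+w-\tilde{f}),
\]
where the last term is extended by zero outside $\Phi(\cK)$. By Step 1, $y$ is
of class $C^{1}$, its spatial support lies in $\mathcal{Q}$, and
$y(-\frac12)=0$, $y(\frac12)=f$. We regard $\by:=(y|_{\cO},y|_{\Gamma})$ as a
function of the original time $\tau(t+\frac12)\in[0,\tau]$. Finally, we put
\[
\mathcal{G}_{t}:=\cK_{t}\cap\{x_{1}>-d\},\qquad
k:=\big(\tau^{-1}\mathbf{1}_{\cO\setminus\mathcal{G}_{t}}\,
\partial_{t}(\tilde{f}-f_{\ast}),\,0\big),
\]
so that $\Vert k\Vert_{L^{1}(0,\tau;H)}\leq C\varepsilon$.\smallskip

\emph{Step 3. The residual.} We claim that, at every time,
\begin{equation}
|\langle\by'-A\by-k,\bz\rangle|\leq(C_{f}+o(1))\Vert\bz\Vert_{V},\quad
\forall\bz\in\cN.  \label{residual}
\end{equation}
Here $C_{f}$ is independent of $\varepsilon,\tau,h$, and $o(1)$ tends to zero
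with $h$, uniformly in time.

On $\Gamma$, the trace $\bar{z}$ vanishes in $\mathcal{Q}$ and $y$ vanishes
outside $\mathcal{Q}$. The boundary contribution is thus
$\int_{\Gamma}\gamma(\xi,0)\bar{z}\,d\xi$. By (\ref{behind}), the set
$\mathcal{Q}\cap\{x_{1}\leq-d\}$ contributes nothing. On the rest of
$\cO\setminus\mathcal{G}_{t}$ we have $y=\tilde{f}$ and
$\partial_{t}f_{\ast}=0$. There the time derivative is cancelled by $k$, and the
flux is bounded by $C_{f}$.

It remains to estimate the integral over $\mathcal{G}_{t}$, in which $z=0$
outside $\cO$. There
\[
y=y_{h}+w+(\chi-1)(y_{h}+w-\tilde{f}).
\]
The last term is supported in $\{s\leq h\}$. Its first derivatives are bounded
by $C'$, by (\ref{match}) and Proposition \ref{P_osc}(ii), so it contributes
$o(1)\Vert\bz\Vert_{V}$. Next, (A$_{1}$), (\ref{wbound}) and the bound
$|D_{\zeta}^{2}\ba|\leq C/|\zeta|$ from (A$_{3}$) give
\[
|\ba(x,\nabla y_{h}+\nabla w)-\ba(x,\zeta)-\sA\nabla w|
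\leq C'\min(1,\varrho^{-1})+Ch.
\]
The right-hand side tends to zero in $L^{2}(\cK_{t})$, since
$\varrho=he^{s/h}$. In view of (\ref{wweak}), we are left, up to
$o(1)\Vert\bz\Vert_{V}$, with
\[
\int_{\mathcal{G}_{t}}\big(\tau^{-1}\partial_{t}y_{h}\,z
+\ba(x,\zeta)\cdot\nabla z\big)\,dx.
\]

Let $\sigma_{h}:=\log(3R_{0}/h)$ and $\chi_{2}:=\chi(\sigma-\sigma_{h})$. On the
support of $1-\chi_{2}$, which has measure $O(h\log(1/h))$, we have
$\varrho\leq C$. We may therefore insert $\chi_{2}$ in the integral, at the cost
of $o(1)\Vert\bz\Vert_{V}$. An integration by parts then turns it into
\[
\int\chi_{2}\big(\tau^{-1}\partial_{t}y_{h}-\dv\ba(x,\zeta)\big)z\,dx
-\int z\,\ba(x,\zeta)\cdot\nabla\chi_{2}\,dx.
\]
The first term is $o(1)\Vert\bz\Vert_{V}$, by Proposition \ref{P_osc}(iii). For
the second, extend $z|_{\mathcal{G}_{t}}$ by zero to $\cK_{t}$. By
(\ref{behind}), this is an $H^{1}$ function which vanishes at $s=r^{2}$. Hence
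the term is bounded by
\[
\frac{C}{h}\int_{\{\sigma_{h}\leq\sigma\leq\sigma_{h}+1\}}|z|
\leq C\int|\partial_{s}z|\leq C\Vert\bz\Vert_{V}.
\]
This proves (\ref{residual}).

Choose $\tau<\varepsilon$ with $(C_{f}+1)\sqrt{\tau}\leq\varepsilon$, and then
$h$ small. Since $\varepsilon$ is arbitrary, Proposition \ref{P_crit} gives
$(f|_{\cO},f|_{\Gamma})\in\cR(E)$. These elements form a linear space, so they
belong to $\cL$. Every $\bz\in\cN$ therefore satisfies $\int_{B_{1}}fz\,dx=0$
for all $f\in C_{c}^{\infty}(B_{1})$. Hence $B_{1}\subseteq\mathcal{D}$, which
is the desired contradiction.
\end{proof}

\begin{theorem}
\label{T_main}
Let $n\geq2$ and assume \emph{(A$_{1}$)--(A$_{3}$), (B)} and \emph{(C)}. Let
$\Gamma_{0}\subseteq\Gamma$ be nonempty and relatively open. For every $T>0$,
$\by_{0}\in H$, $\boldsymbol{\eta}\in L^{2}(\Omega,\mathcal{F}_{T};H)$ and
$\varepsilon>0$, there is an admissible control $u$ such that
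\[
\mathbb{E}\Vert\bY^{u}(T)-\boldsymbol{\eta}\Vert_{H}^{2}<\varepsilon.
\]
\end{theorem}

\noindent\textit{Remark.} The norm of $H$ includes the trace on the uncontrolled
part of the boundary. No control acts in the noise, and no nondegeneracy of $B$
is needed; in particular, $B=0$ is allowed.

\begin{proof}
Let $\bY^{0}$ be the uncontrolled solution. Since $\mathcal{F}_{T}$ is generated
by the $\mathcal{F}_{t}$ with $t<T$, we can approximate
$\boldsymbol{\eta}-\bY^{0}(T)$ in $L^{2}(\Omega;H)$ by a finite sum
$\sum_{i}\mathbf{1}_{\Omega_{i}}\bff_{i}$. Here $\bff_{i}\in H$, and
$(\Omega_{i})$ is an $\mathcal{F}_{t_{0}}$-measurable partition for some
$t_{0}<T$.

By Proposition \ref{P_all}, there are arbitrarily small $\tau_{i}<T-t_{0}$ and
$g_{i}\in L^{2}(0,\tau_{i};E)$ with $\by^{g_{i}}(\tau_{i})$ arbitrarily close to
$\bff_{i}$. Let $u_{i}$ be the deterministic control which vanishes up to time
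$T-\tau_{i}$ and then applies $g_{i}$. Since
$\bY^{0}\in L^{2}(\Omega\times[0,T];V)$, estimate (\ref{superp}) shows that
\[
\mathbb{E}\Vert\bY^{u_{i}}(T)-\bY^{0}(T)-\bff_{i}\Vert_{H}^{2}
\]
can be made as small as we wish. The control
$u:=\sum_{i}\mathbf{1}_{\Omega_{i}}u_{i}$ is admissible, and
$\bY^{u}=\bY^{u_{i}}$ on $\Omega_{i}$ by (\ref{energy}). The conclusion follows.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{T_main}, the following hold for all $T>0$
and $\by_{0}\in H$.

\emph{(i)} If $\Psi:H\to\R$ is continuous with at most quadratic growth, the
functional (\ref{cost}) satisfies
$\lim_{\varepsilon\to0}\inf_{u}J_{\varepsilon}(u)=\inf_{H}\Psi$.

\emph{(ii)} If the closure of the range of $\tilde{b}$ contains
$L^{2}(\Gamma_{0})$, the law of $\bY^{0}(T)$ has full support in $H$, even when
$b=0$.
\end{corollary}

\begin{proof}
For (i), apply the theorem to deterministic targets. For (ii), fix a ball of $H$
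and construct a control as above, with the centre of the ball as target.
Approximate each $u_{i}$, on its own time interval, by $\tilde{b}\tilde{u}_{i}$
with $\tilde{u}_{i}\in L^{2}(T-\tau_{i},T;L^{2}(\Gamma))$. By (\ref{energy}), the
resulting solution ends in the ball with positive probability. The process
$\sum_{i}\mathbf{1}_{\Omega_{i}}\tilde{u}_{i}$ is adapted and its
$L^{2}$ norm in time is bounded. By Girsanov's theorem and uniqueness in law,
the law of this solution is equivalent to that of $\bY^{0}$.
\end{proof}

\noindent\textbf{Example.} Condition (A$_{3}$) cannot be replaced by mere
analyticity. Let $n=3$. Filonov \cite{Fil} constructed a bounded, uniformly
positive definite, symmetric matrix $G\in C^{1/2}(\R^{3})$, a real number
$\lambda$ and a nonzero $\phi\in C_{c}^{\infty}(\R^{3})$ such that
$-\dv(G\nabla\phi)=\lambda\phi$. After a dilation and a translation, $\phi$ is
supported in $\cO$. Let $G_{\epsilon}$ be the convolution of $G$ with the
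Gaussian kernel of variance $\epsilon^{2}$, and put
\[
\ba(x,\zeta):=G_{\epsilon(\zeta)}(x)\zeta,\qquad
\epsilon(\zeta):=\frac{\epsilon_{0}}{1+|\zeta|^{2}}.
\]
This flux is real-analytic on $\R^{3}\times\R^{3}$. Since
$|G_{\epsilon}-G|+\epsilon|\partial_{\epsilon}G_{\epsilon}|\leq
C\sqrt{\epsilon}$, we have
\[
|\ba(x,\zeta)-G(x)\zeta|+|D_{\zeta}\ba(x,\zeta)-G(x)|\leq C\sqrt{\epsilon_{0}}.
\]
Thus (A$_{1}$) and (A$_{2}$) hold for small $\epsilon_{0}$. However, the
function $m(t):=\mathbb{E}\langle\bY^{u}(t),(\phi,0)\rangle_{H}$ satisfies
$|m'+\lambda m|\leq C$, with $C$ independent of $u$. Hence $m(T)$ is bounded
over all controls, and approximate controllability fails for every $T$, even
when $\Gamma_{0}=\Gamma$.

\section{Exact controllability of the deterministic equation}

The construction of section 3 is local, so it applies to other boundary
conditions. Let $\omega\subseteq\cO$ be open and nonempty, and consider
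\begin{equation}
\partial_{t}y-\dv\ba(x,\nabla y)=\mathbf{1}_{\omega}u\ \text{ in }
(0,T)\times\cO,\qquad y|_{\Gamma}=0,\qquad y(0)=y_{0},  \label{dirichlet}
\end{equation}
with $u\in L^{2}((0,T)\times\omega)$.

\begin{theorem}
Let $n\geq2$, assume \emph{(A$_{1}$)--(A$_{3}$)}, and let $T>0$ and
$y_{0}\in L^{2}(\cO)$.

\emph{(i)} The final states $y(T)$ of (\ref{dirichlet}) are dense in
$L^{2}(\cO)$.

\emph{(ii)} Suppose in addition that $\ba\in C^{\infty}(\bar{\cO}\times\R^{n})$.
Let $\hat{y}\in C^{\infty}([0,T]\times\bar{\cO})$ satisfy the equation with
$u=0$ and the boundary condition. Then there is a control for which
$y(T)=\hat{y}(T)$. In particular, if $\ba(x,0)=0$, every $y_{0}$ can be driven
to zero at time $T$.
\end{theorem}

\begin{proof}
(i) Take $H=L^{2}(\cO)$, $V=H_{0}^{1}(\cO)$, $E=L^{2}(\omega)$ and $B=0$. Lemma
\ref{L_energy} and Proposition \ref{P_crit} use only the Lipschitz continuity
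and the strong monotonicity of the operator. The proof of Proposition
\ref{P_all} applies with $\tilde{\cO}=\cO$ and $\mathcal{D}\supseteq\omega$, and
without the boundary term. We conclude as in Theorem \ref{T_main}.

(ii) It remains to prove a local result, which we do by a standard time
iteration (see \cite{Mar}). Let $\hat{\sA}:=D_{\zeta}\ba(x,\nabla\hat{y})$. We
use the following consequence of the Fursikov--Imanuvilov inequality
\cite{FI,FG}. On any interval $[t_{0},t_{0}+\tau]\subseteq[0,T]$, the solution
of
\[
\partial_{t}w-\dv(\hat{\sA}\nabla w)=\mathbf{1}_{\omega}u,\qquad w|_{\Gamma}=0,
\]
can be driven to zero by a control of $L^{2}$ norm at most
$e^{C/\tau}\Vert w(t_{0})\Vert_{H}$. If $w(t_{0})\in V$, parabolic regularity
bounds the norm of $w$ in $L^{\infty}(H^{1})\cap L^{2}(H^{2})$ by
$e^{C/\tau}\Vert w(t_{0})\Vert_{V}$.

Put $\alpha:=1/n$. By (A$_{1}$), Taylor's formula and the H\"{o}lder and Sobolev
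inequalities,
\begin{multline*}
\big\Vert\ba(\cdot,\nabla\hat{y}+\nabla w)-\ba(\cdot,\nabla\hat{y})
-\hat{\sA}\nabla w\big\Vert_{L^{2}(\cO)}^{2}\\
\leq C\int_{\cO}|\nabla w|^{2+2\alpha}dx
\leq C\Vert w\Vert_{H^{1}}^{2\alpha}\Vert w\Vert_{H^{2}}^{2}.
\end{multline*}
Suppose that $t_{0}+2\tau\leq T$ and take $w(t_{0})=(y-\hat{y})(t_{0})$. Extend
$w$ and $u$ by zero up to time $t_{0}+2\tau$, and apply this control in
(\ref{dirichlet}). Lemma \ref{L_energy}(i) bounds $y-\hat{y}-w$ in
$L^{2}(t_{0},t_{0}+2\tau;V)$. Hence there is
$t_{1}\in(t_{0}+\tau,t_{0}+2\tau)$ such that, for a fixed constant $C_{1}$,
\begin{gather*}
\Vert(y-\hat{y})(t_{1})\Vert_{V}\leq
e^{C_{1}/\tau}\Vert(y-\hat{y})(t_{0})\Vert_{V}^{1+\alpha},\\
\Vert u\Vert_{L^{2}}\leq e^{C_{1}/\tau}\Vert(y-\hat{y})(t_{0})\Vert_{V}.
\end{gather*}

Let $q:=1+\alpha/2$ and $\tau_{j}:=\tau_{0}q^{-j}$, where
$2\sum_{j}\tau_{j}<T/3$, and put $M:=2C_{1}/(\alpha\tau_{0})$. By (i), we can
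make $\Vert(y-\hat{y})(T/3)\Vert_{H}$ as small as we wish. We then switch the
control off. By Lemma \ref{L_energy}(i), there is $t_{0}\in(T/3,2T/3)$ with
$\Vert(y-\hat{y})(t_{0})\Vert_{V}\leq e^{-M}$.

Repeating the step above with the durations $\tau_{j}$, we obtain times
$t_{j}\nearrow t_{\infty}<T$ such that
$\Vert(y-\hat{y})(t_{j})\Vert_{V}\leq e^{-Mq^{j}}$. The control used at step $j$
has norm at most $e^{-Mq^{j}/2}$, so the concatenated control is square
integrable. By continuity, $y(t_{\infty})=\hat{y}(t_{\infty})$, and we take
$u=0$ afterwards.
\end{proof}

\end{document}
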